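# TC-SGD: Linear Speedup in Distributed Learning Costs Θ(d log² κ) Bits per Client

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study strongly convex stochastic optimization with $W$ clients, $T$ iterations and an expected upload budget of $C$ bits per client. In the noise-dominated, high-dimensional regime, we determine the minimax convergence error up to an absolute constant:**

$$\frac{\sigma^2}{\mu WT}\Big(1+\frac{d\log^2\kappa}{C}\Big).$$

**Here $d$ is the dimension, $\sigma^2$ the gradient variance and $\kappa=L/\mu$ the condition number. The lower bound covers arbitrary interactive encoders with memory. It shows that $O(d)$ bits per client, which suffice for mean estimation, do not suffice for optimization. The upper bound is attained by Thermostatted Compressed SGD (TC-SGD), which uses its compression error as the thermal noise of a momentum method.**

***Index Terms*—Distributed learning, communication budget, minimax rate, lower bounds**

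## I. Introduction

Without compression, $W$ clients that each compute $T$ stochastic gradients can reach error of order $\sigma^2/(\mu WT)$. This is called *linear speedup*. We ask how many bits it requires.

Yan, Li, Huang, Lan and Song [1] formulated this problem with a total budget per client. Their Theorem 1 bounds the error of compressed SGD for any allocation of the budget. Under their allocation, once the initial error has halved, the compression term of their bound is at least of order $\kappa\sigma^2d\log d/(\mu WC)$, however large $T$ is. Their lower bound concerns the same algorithm under worst-case compression noise, and it meets the upper bound for isotropic quadratics.

Two questions remain: how small can the compression term be, and must it grow with $\kappa$? We answer both.

- We give an algorithm whose compression term is $O(\sigma^2d\log^2\kappa/(\mu WTC))$, after a burn-in polynomial in $\kappa$.
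- We prove that, in high dimension, every protocol in which clients compute gradients at the broadcast model incurs a term of this order. Both logarithms are necessary.
- We develop the two tools that give the exact exponent: a mixing estimate with constants independent of $\kappa$, and a resolvent inequality for nilpotent matrices.

## II. Related Work

Write the compression term as $p\cdot\sigma^2d/(\mu WTC)$. Then $p$ is the number of bits per coordinate that each client needs for linear speedup.

**Upper bounds.** NEOLITHIC [2] combines acceleration with repeated compression. With sparsifying compressors, it gives $p=\tilde O(\sqrt\kappa)$. CEAL [3] sends $O(d\log(WT))$ bits for fixed $\kappa$ and sub-Gaussian noise. Iosub and Levy [4] confine compression to lower-order terms when the sample losses are smooth.

**Lower bounds.** Gaussian mean estimation gives $p=\Omega(1)$ [5], [6]; see [7] for a reduction from optimization. The $\kappa$-dependent bounds of [2] concern zero-respecting algorithms with worst-case compressors, so they do not constrain arbitrary encoders.

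TABLE I. BITS PER COORDINATE FOR LINEAR SPEEDUP

| Result | $p$ | Type |
|---|---|---|
| AC-SGD [1] | at least $\kappa T\log d$ | guarantee of one algorithm |
| NEOLITHIC [2] | $\tilde O(\sqrt\kappa)$ | upper bound |
| Mean estimation [5], [6] | $\Omega(1)$ | lower bound |
| This paper | $\Theta(\log^2\kappa)$ | both |

**Borrowed techniques.** Our compressor uses channel simulation [8]. Hegazy et al. [9] proposed exactly Gaussian compression errors for Langevin sampling. Dyadic noisy sums come from differential privacy [10], [11], where correlated noise has also been studied in the frequency domain [12]. Momentum resampling goes back to Andersen [13]. Testing momentum against an optimal transport map is Lu's idea [14]; see also [15].

The lower bound uses the Fisher information method of [6] and conditioning on adaptive matrix queries, as in [19]. Its analytic part is inspired by Bode's gain–phase relation [20] and by Phragmén–Lindelöf arguments for Volterra operators [21].

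## III. System Framework and Problem Formulation

### A. Protocols

At each of $T$ iterations, the server broadcasts one point and every client receives one stochastic gradient at that point. Clients then upload bits. A bit may depend on the sender's entire history, all earlier bits and shared randomness.

The earlier bits and the shared randomness determine who speaks next, when an iteration ends, the next point and the final output $\hat x$. Downloads are free, as in [1]. A protocol has *budget* $C>0$ if, on every instance, each client uploads at most $C$ bits in expectation.

### B. Assumptions

**Assumption 1.** Each call at $x$ uses fresh independent randomness and returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 2.** $F:\mathbb R^d\to\mathbb R$ is $L$-smooth.

**Assumption 3.** $F$ is $\mu$-strongly convex.

Let $x^*$ be the minimizer, $f=F-F(x^*)$ and $\kappa=L/\mu\ge2$. The initial point is $0$, and $f(0)\le\Delta$. The parameters $L,\mu,\sigma,\Delta$ are known. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

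Let $h$ denote differential entropy. For a temperature $\theta>0$, define the probability density $\pi_\theta=e^{-f/\theta}/Z_\theta$ and

$$K_\theta(X)=d+\mathrm{KL}(X\|\pi_\theta)=d+\mathbb Ef(X)/\theta-h(X)+\ln Z_\theta .$$

Convexity gives $f(x^*+2y)\ge2f(x^*+y)$, so $Z_{2\theta}\le2^dZ_\theta$. Since $\mathrm{KL}(X\|\pi_{2\theta})\ge0$,

$$\mathbb Ef(X)\le2\theta K_\theta(X).\tag{1}$$

To reach error $O(\varepsilon)$, it therefore suffices to produce $X$ with $K_{\varepsilon/d}(X)=O(d)$.

## IV. Thermostatted Compressed SGD

### A. Compressor Design

**Lemma 1 (Gaussian compressor).** *For each $\tau>0$ there is a prefix code $\mathcal G_\tau$, using shared randomness, with the following property. For every $v\in\mathbb R^d$, the decoded vector $\mathcal G_\tau[v]$ has law $\mathcal N(v,\tau I)$, and the expected length is $O(1+\|v\|^2/\tau)$.*

### B. Dyadic Passes

A *pass* has $n=2^J\ge8$ steps, numbered $0,\dots,n-1$. Its other parameters are a temperature $\theta$, a step size $\eta$ and a batch size $b$. Put

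$$\eta_J=\frac\eta2,\qquad \eta_j=\frac{\eta}{2J}\quad(0\le j<J),\qquad w_j=\sum_{l>j}\eta_l,\qquad \nu=\frac{\sigma^2}{Wb}.$$

The blocks of level $j$ are the intervals $[r2^j,(r+1)2^j)$.

> **Algorithm 1: Pass from $x_0$.** For $t=0,\dots,n-1$:
>
> 1. For every block $B$ starting at $t$, of level $j$, the server fixes a vector $m_B$. If $B$ is the right half of its parent and $B'$ is the left half, then
> $$m_B=\frac1W\sum_i\mathcal G_{W\eta_j\theta}\Big[-w_j\sum_{s\in B'}g_s^{(i)}\Big].$$
> Otherwise the server draws $m_B\sim\mathcal N(0,\eta_j\theta I)$.
> 2. The server sets $x_{t+1}=x_t+\sum_{B\ni t}m_B$.
> 3. Client $i$ spends $b$ iterations at $x_{t+1}$ and stores the mean gradient $g_t^{(i)}$.
>
> Return $x_t$ for an independent uniform $t\in\{0,\dots,n-1\}$.

The weights $w_j$ decrease slightly with the level. This supplies exactly the friction needed to balance the compression noise.

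**Lemma 2 (Stability and cost).** *Let $K=K_\theta(x_0)<\infty$. Suppose that $n\eta L\le\gamma\le1$ and $n\eta\nu\le\gamma\theta d$. Then $K_\theta(x_t)\le e^{5\gamma}K$ for all $t\le n$. The expected number of bits per client is*

$$O\Big(n+\frac{J^2n\eta\nu}{\theta}+\frac{Jn^2\eta LK}{W}\Big).\tag{2}$$

For $\delta\le1/2$ and a sufficiently large absolute constant $a$, set

$$\gamma=\delta^a,\qquad n=2^{\lceil\log_2(8\kappa/\gamma^3)\rceil},\qquad\eta=\frac1{\mu\gamma^2n^2}.$$

The routine $\mathrm{Mix}(Y;\theta,\delta)$ runs $\lceil1/\gamma\rceil$ passes in series from $Y$. It returns the output of a uniformly chosen pass.

**Lemma 3 (Mixing up to smoothing).** *Suppose $n\eta\nu\le\gamma\theta d$, and let $X=\mathrm{Mix}(Y;\theta,\delta)$. Let $U$ be independent of $X$ and uniform on any convex body containing $\{f\le\theta d\}$. Then*

$$\mathbb Ef(X)/\theta-h(X+\delta U)+\ln Z_\theta\lesssim1+\delta K_\theta(Y).\tag{3}$$

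### C. Budget Allocation

The algorithm cannot sample $U$, so it uses an independent sample from a higher temperature instead. Such samples are cheap to produce.

Given a target $\varepsilon$ and a large absolute constant $M$, put

$$k_*=\lceil\log_2\kappa\rceil,\qquad\theta_k=\frac{M^k\varepsilon}d,\qquad\delta_k=2^{-k-1},\qquad\delta_k'=\frac{\delta_k\delta_{k+1}}{1-\delta_k}.$$

> **Algorithm 2: TC-SGD.** Run compressed mini-batch SGD to obtain $\bar x$ with $\mathbb Ef(\bar x)\le\kappa^2\varepsilon$. Output $\mathrm{Sample}(0)$, defined as follows.
>
> - $\mathrm{Sample}(k_*)$ returns a fresh draw from $\mathcal N(\bar x,\theta_{k_*}I/\mu)$.
> - For $k<k_*$, $\mathrm{Sample}(k)$ makes two independent calls to $\mathrm{Sample}(k+1)$, with results $Y'$ and $Y''$. It returns
> $$(1-\delta_k)\,\mathrm{Mix}(Y';\theta_k,\delta_k')+\delta_kY''.$$

Appendix D specifies the warm-up and the batch sizes. Define

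$$\varepsilon_*=\frac{\sigma^2}{\mu WT}\Big(1+\frac{d\ln^2\kappa}{C}\Big),\qquad T_0=\min\Big\{T,\ C,\ \frac{WC}{d\kappa}\Big\}.$$

**Theorem 1 (Convergence error for strongly convex objectives).** *There are absolute constants $c$ and $\kappa_0$ such that the following hold under Assumptions 1–3.*

*(a) If $d\ge\ln\kappa$ and $T_0\ge\kappa^c$, then TC-SGD, with at most $T$ iterations and budget $C$, satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le c\,\varepsilon_*+c\,\Delta\,e^{-T_0/(c\kappa)}.\tag{4}$$

*(b) If $\kappa\ge\kappa_0$ and $d\ge c\kappa^3T^2$, then every protocol with $T$ iterations and budget $C$ has an instance on which*

$$\mathbb E[F(\hat x)-F(x^*)]\ge c^{-1}\min\{\Delta,\varepsilon_*\}.\tag{5}$$

The proofs are in Appendices D and F.

## V. Performance Analysis

Combining (4) and (5) gives the exact order.

**Corollary 1.** *Suppose that $\kappa\ge\kappa_0$, $d\ge c\kappa^3T^2$, $\varepsilon_*\le\Delta$ and $T_0\ge\kappa^c+c\kappa\ln(\Delta/\varepsilon_*)$. Then the minimax error is $\Theta(\varepsilon_*)$. In this regime, linear speedup is attainable if and only if $C=\Omega(d\log^2\kappa)$.*

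For $C\ge d\ge c\kappa^3T^2$, the condition on $T_0$ holds once $T$ and $W/\kappa$ exceed $\kappa^c+c\kappa\ln(\Delta/\varepsilon_*)$. The compression term in (4) is smaller than that of [1] by a factor of order at least $\kappa T\log d/\log^2\kappa$.

For the lower bound, we construct an objective on which every protocol behaves approximately like a causal linear feedback loop. In this loop, $\|\Phi\|_F^2$ measures communication and $\Psi$ generates the queries. The next inequality limits all such loops, including time-varying ones.

**Lemma 4 (Resolvent inequality).** *There are absolute constants $\epsilon_0,R_0>0$ with the following property. Let $R\ge R_0$, let $\Phi,\Psi$ be real square matrices with $\Phi\Psi$ nilpotent, and put $S_\lambda=(I-\lambda\Phi\Psi)^{-1}$. If some unit vector $v$ satisfies*

$$\int_1^{2R^4}\|v^\top S_\lambda\|^2\,\frac{d\lambda}\lambda\le\epsilon_0,$$

*then*

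$$\|\Phi\|_F^2\int_1^{2R^4}\|\Psi S_\lambda\|_F^2\,d\lambda>\ln^3R .$$

The hard objective spreads its curvature over about $\log\kappa$ scales. This uses one of the three logarithms and leaves the two in (5).

## VI. Discussions

### A. Scope of the Bounds

The matching rate requires the conditions of Corollary 1. We have not optimized the burn-in $\kappa^c$, and we do not claim that the exponential term in (4) is optimal. The lower bound allows client memory, error compensation and adaptive bit allocation. It does not cover gradients computed at client-specific points.

### B. Hard Budgets and Computation

The lower bound also applies to hard budgets. For the upper bound, stopping after $10WC$ bits in total enforces a hard total budget. By Markov's inequality, the error is then at most ten times the right side of (4) with probability at least $0.8$. The encoder in Lemma 1 may be slow, and we make no claim about running time.

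## VII. Conclusion

With enough clients and iterations, and in high dimension, linear speedup costs $\Theta(d\log^2\kappa)$ bits per client. Ill-conditioning thus has an unavoidable communication price, of order exactly $\log^2\kappa$. The shortest possible burn-in remains open.

## Appendix

Auxiliary notation is local to each proof.

### A. Proof of Lemma 1

Let $\rho$ be the density of $\mathcal N(v,\tau I)$ relative to $\mathcal N(0,\tau I)$. The *level* of $z$ is the least integer $k\ge0$ with $\rho(z)\le2^k$. Let $p_k$ be the probability of level $k$ under $\mathcal N(v,\tau I)$.

The client draws $k\sim p$ and scans shared samples $z_1,z_2,\ldots\sim\mathcal N(0,\tau I)$. It accepts a sample $z$ of level $k$ with probability $2^{-k}\rho(z)$ and rejects all other samples. Averaged over $k$, the first accepted sample has law $\mathcal N(v,\tau I)$.

Given $k$, its index $N$ has mean $2^k/p_k$. The Shannon entropy of $p$ is at most $\mathbb Ek+1$ bits, so

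$$\mathbb E\log_2N\le2\mathbb Ek+1\lesssim1+\mathbb E_{\mathcal N(v,\tau I)}|\ln\rho|\lesssim1+\|v\|^2/\tau.$$

The Elias code sends $N$ in at most $2\log_2N+1$ bits. ∎

### B. Proof of Lemma 2

Let $g_t$ be the average of the $g_t^{(i)}$. Let $z_B\sim\mathcal N(0,\eta_j\theta I)$ be the noise in $m_B$; it is independent of the past. For the level-$j$ block $B$ containing $t$, define

$$u_{j,t}=z_B-\eta_j\sum_{s\in B,\ s<t}g_s,\qquad v_t=\sum_ju_{j,t}.$$

If $j$ is the highest level separating $s$ from $t>s$, then $g_s$ has coefficient $-w_j$ in both $v_t$ and $\sum_{B\ni t}m_B$. Hence these two vectors are equal. One step therefore consists of:

1. the drift $x\leftarrow x+\sum_ju_j$;
2. the kicks $u_j\leftarrow u_j-\eta_jg_t$;
3. resampling each $u_j$ whose block has ended, which we omit at time $n$.

Let $k_t$ be $d$ plus the divergence of the state from $\pi_\theta\otimes\bigotimes_j\mathcal N(0,\eta_j\theta I)$. Then $k_0=K$ and $K_\theta(x_t)\le k_t$.

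For fixed oracle randomness, the drift and kicks are volume-preserving bijections. Thus they do not decrease the entropy. By convexity, they change the expectation of the energy $f(x)+\sum_j\|u_j\|^2/(2\eta_j)$ by at most

$$\mathbb E\langle\nabla F(x_{t+1})-g_t,v_t\rangle+\tfrac\eta2\mathbb E\|g_t\|^2=\tfrac\eta2\mathbb E\|g_t\|^2.$$

Resampling preserves the reference law, so it cannot increase the divergence. All second moments are finite. Using $\|\nabla F\|^2\le2Lf$ and (1),

$$k_{t+1}\le k_t+2\eta Lk_{t+1}+\frac{\eta\nu}{2\theta}\le k_t+\frac{5\gamma}{2n}k_{t+1}.$$

Consequently

$$k_t\le e^{5\gamma}K\qquad(t\le n).\tag{6}$$

Each client sends $n-1$ messages. A level-$j$ message costs $O(1+J\eta\,\mathbb E\|G\|^2/(W\theta))$ bits, where $G$ is its sum of $2^j$ gradients. The sampling errors are martingale differences, so

$$\mathbb E\|G\|^2\lesssim4^jL\theta K+2^j\sigma^2/b.$$

Summing over the $n/2^{j+1}$ messages at each level $j<J$ gives (2). ∎

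### C. Proof of Lemma 3

We use four known facts.

- **Regular ellipsoids** ([17], extending Pisier's theorem). There are absolute constants $D,\beta>0$ such that every convex body $\mathcal Q\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ with the following property. For every $r\ge1$, at most $\exp(Dd/r^\beta)$ translates of $r\mathcal E$ cover $\mathcal Q$, and at most that many translates of $r\mathcal Q$ cover $\mathcal E$.
- **Contraction** ([16, Theorem 5 and Lemma 3], extending Caffarelli and Valdimarsson). Let the source law be a convolution with $\mathcal N(0,A)$. Let the target be $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq\Lambda^{-2}A^{-1}$. Then the optimal transport map $\mathsf T$ satisfies $0\preceq\nabla\mathsf T\preceq\Lambda I$.
- **Talagrand's inequality** [18]. For a standard Gaussian $G$, $W_2^2(P,G)\le2\,\mathrm{KL}(P\|G)$.
- **Data processing.** For independent $Y,Y',Z$,

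$$h(Y+Y'+Z)-h(Y+Y')\le h(Y+Z)-h(Y).\tag{7}$$

Let $\mathcal Q$ be the support of $U$. Write its ellipsoid as $\mathcal E=\{x:x^\top\Sigma^{-1}x\le1\}$, and put

$$K=K_\theta(Y),\qquad r=\delta^{-1/\beta},\qquad s=\delta^2/r,\qquad\Lambda=r^2\delta^{-3}.$$

Choose $a$ so that $\gamma\le\delta^2/\Lambda^2$. Let $\xi\sim\mathcal N(0,s^2\Sigma/d)$ be independent of everything else. The parameters satisfy $n\eta L\le\gamma$ and $\eta L\le\gamma^2$. By (6), all states in all passes have $k_t\lesssim K$.

*Step 1: a strongly log-concave target.* By (1), the set $\{f\le4\theta d\}$ has $\pi_\theta$-mass at least $1/2$. By convexity it lies in a translate of $4\mathcal Q$. Hence some set $z+4r\mathcal E$ has mass at least $\frac12e^{-D\delta d}$.

Take a smooth convex mollification $\tilde f$ with $f\le\tilde f\le f+\theta$, and define

$$\pi'(x)\propto\exp\Big(-\frac{\tilde f(x)}\theta-\frac{\delta d}{2r^2}(x-z)^\top\Sigma^{-1}(x-z)\Big).$$

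This reweights $\pi_\theta$ by a factor that is at most $1$ everywhere and at least $e^{-1-8\delta d}$ on $z+4r\mathcal E$. Therefore

$$\mathrm{KL}(\pi'\|\pi_\theta)\lesssim1+\delta d.\tag{8}$$

*Step 2: nearly Gaussian momenta.* Fix one pass. Let $(X,u)$ be its state at the random output time, and let $v=\sum_ju_j$. Let $R$ be the expected divergence of the law of $u$ given $X$ from $\bigotimes_j\mathcal N(0,\eta_j\theta I)$. By convexity of divergence, the chain rule and (6),

$$K_\theta(X)+R\le e^{5\gamma}K_\theta(\text{input of the pass}).$$

Telescoping shows that the values of $R$ over all passes sum to $O(K)$.

Talagrand's inequality couples $u$ to Gaussian momenta $u^*$ that are independent of $X$ and satisfy $\sum_j\mathbb E\|u_j-u_j^*\|^2/\eta_j\le2\theta R$. With $v^*=\sum_ju_j^*$, this gives

$$\mathbb E\|v-v^*\|^2+\mathbb E\|u_J-u_J^*\|^2\lesssim\eta\theta R.\tag{9}$$

*Step 3: a Lipschitz test field.* Let $\mathsf T$ be the optimal map from the law of $X+v^*+\xi$ to $\pi'$. By contraction, $0\preceq\nabla\mathsf T\preceq\Lambda I$. Put

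$$X^\circ=\mathsf T(X+v^*+\xi)\sim\pi',\qquad\varphi(x)=x-\mathbb E_\xi\mathsf T(x+\xi).$$

The field $\varphi$ is $\Lambda$-Lipschitz. Let $V_t=\langle u_{J,t},\varphi(x_t)\rangle/\eta_J$. The momentum $u_J$ is never resampled within the pass, and $\mathbb EV_0=0$. Averaging the increments of $V_t$ gives

$$\mathbb E\langle\nabla F(X+v),\varphi(X+v)\rangle=\frac{\mathbb E\langle u_J,\varphi(X+v)-\varphi(X)\rangle}{\eta_J}-\frac{\mathbb EV_n}n.\tag{10}$$

By (1), (8) and strong convexity, the points $x_n$, $X+v^*$ and $X^\circ$ have mean squared distance $O(\theta K/\mu)$ from $x^*$. Thus $\mathbb E\|\varphi(x_n)\|^2\lesssim\Lambda^2\theta K/\mu$. Applying (1) to a quadratic gives $\mathbb E\|u_{J,n}\|^2\lesssim\eta\theta K$. Hence

$$\frac{|\mathbb EV_n|}n\lesssim\frac{\Lambda\theta K}{n\sqrt{\eta\mu}}=\Lambda\gamma\theta K.$$

In the other term on the right of (10), replace $(u_J,v)$ by $(u_J^*,v^*)$. By (9), this changes the term by $O(\Lambda\theta(\sqrt{dR}+R))$. By Gaussian integration by parts, the new term equals $\theta\,\mathbb E\operatorname{div}\varphi(X+v^*)$. The inequality $d-\operatorname{tr}A\le-\ln\det A$ and the change of variables formula give

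$$\mathbb E\operatorname{div}\varphi(X+v^*)\le-\mathbb E\ln\det\nabla\mathsf T(X+v^*+\xi)=h(X+v^*+\xi)-h(X^\circ).$$

By convexity, the left side of (10) is at least

$$\mathbb Ef(X+v)-\mathbb Ef(X^\circ)-\Lambda\,\mathbb E\big[\|\nabla F(X+v)\|\,\|v-v^*\|\big].$$

The last term is $O(\Lambda\sqrt{\eta L}\,\theta K)=O(\Lambda\gamma\theta K)$. Also, $\mathbb Ef(X)-\mathbb Ef(X+v)\le\mathbb Ef(x_0)/n\lesssim\gamma\theta K$. Combining these estimates with (8),

$$\mathbb Ef(X)/\theta-h(X+v^*+\xi)+\ln Z_\theta\lesssim1+\delta d+\Lambda\big(\sqrt{dR}+R+\gamma K\big).\tag{11}$$

*Step 4: changing the smoothing.* Let $\varrho$ be the least positive integer such that $\|v^*\|\le\varrho\sqrt{\eta\theta d}$ and $\xi\in\varrho s\mathcal E$. Then $\mathbb E\varrho\le3$, so $\varrho$ has entropy $O(1)$.

The body $\mathcal Q-x^*$ contains the ball of radius $\sqrt{2\theta d/L}$, so $v^*\in\varrho\delta^2(\mathcal Q-x^*)$. Moreover, $e^{D\delta d}$ translates of $\delta^2\mathcal Q$ cover $s\mathcal E$. Given $\varrho$, the vector $\delta U+v^*+\xi$ therefore lies in a set of volume at most $e^{D\delta d}(1+2\varrho\delta)^d\operatorname{vol}(\delta\mathcal Q)$. Hence

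$$h(\delta U+v^*+\xi)-h(\delta U)\lesssim1+\delta d.$$

By (7),

$$h(X+v^*+\xi)\le h(X+\delta U+v^*+\xi)\le h(X+\delta U)+O(1+\delta d).$$

Thus (11) also holds with $h(X+\delta U)$.

Finally, average over the passes. The left side of (3) is convex in the law of $X$, and the average of $R$ is $O(\gamma K)$. The resulting bound is $O(1+\delta d+\Lambda\sqrt\gamma K)=O(1+\delta K)$. ∎

### D. Proof of Theorem 1(a)

Put $s=\sigma^2/(\mu WT)$ and $M=2^{8a+4}$. Let

$$\varepsilon=c_1\varepsilon_*+\Delta e^{-T_0/(c_1\kappa)},$$

where $c_1$ is a large absolute constant. The constant $c$ is chosen after $c_1$.

*Warm-up.* Let $\Delta_t=\Delta(1-1/(2\kappa))^t$. While $\Delta_t>\kappa^2\varepsilon$, each client averages $\lceil(T/16)\sqrt{\varepsilon/\Delta_t}\rceil$ gradients. It sends the result through $\mathcal G_\tau$ with $\tau=W\mu\Delta_t/(2d)$. The server averages the messages and takes a step of size $1/L$.

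Since $s\le\varepsilon/32$, the aggregate variance is at most $\mu\Delta_t$. By induction,

$$\mathbb Ef(x_{t+1})\le(1-1/\kappa)\Delta_t+\Delta_t/(2\kappa)=\Delta_{t+1}.$$

The final point therefore satisfies $\mathbb Ef(\bar x)\le\kappa^2\varepsilon\le\theta_{k_*}d$.

There are $n_0\le1+2T_0/c_1$ steps, and $\sum_t\sqrt{\varepsilon/\Delta_t}\le4$. The warm-up thus uses at most $T/4+n_0\le T/2$ iterations. By Lemma 1, it uses

$$O\big(n_0(1+d\kappa/W)+ds/\varepsilon\big)\le C/2$$

bits per client in expectation.

*Batch sizes.* At level $k$, write $\gamma_k=(\delta_k')^a\asymp4^{-ak}$, and let $n_k,\eta^{(k)},\nu_k$ be the pass parameters. There are at most $2^{k+1}/\gamma_k$ passes at this level. Take

$$b_k=\Big\lfloor\frac{T\gamma_k}{8\cdot4^kn_k}\Big\rfloor.$$

This is positive because $T\ge\kappa^c$. All passes together use at most $T/2$ iterations. Moreover,

$$n_k\eta^{(k)}\nu_k\lesssim4^k\gamma_k^{-3}s,\tag{12}$$

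so the left side is at most $\gamma_k\theta_kd$ for large $c_1$. Lemmas 2 and 3 therefore apply.

*Error.* Condition on $\bar x$. Let $Y_k$ be an output of $\mathrm{Sample}(k)$, and let $U_k$ be independent and uniform on $\{f\le\theta_kd\}$. Define

$$K_k=K_{\theta_k}(Y_k),\qquad I_k=h(Y_k+\delta_kU_k)-h(Y_k).$$

The divergence of $(Y_k+\delta_kU_k)/(1+\delta_k)$ from $\pi_{\theta_k}$ is nonnegative. Together with convexity of $f$, this gives

$$I_k\le K_k-d+2\delta_kd.\tag{13}$$

For $k<k_*$, write $Y_k=(1-\delta_k)X+\delta_kY''$, with $X$ and $Y''$ independent. By (7), and because adding an independent vector cannot decrease entropy,

$$h(Y_k)+I_{k+1}\ge h(Y_k+\delta_k\delta_{k+1}U_{k+1})\ge h(X+\delta_k'U_{k+1})+d\ln(1-\delta_k).$$

By (1) and $Z_{\theta_k}\le Z_{\theta_{k+1}}$,

$$K_{\theta_k}(Y')\le(2M+1)K_{k+1},\qquad\mathbb Ef(Y_k)\le\mathbb Ef(X)+2M\delta_k\theta_kK_{k+1}.$$

Applying Lemma 3 with $U=U_{k+1}$ now yields

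$$K_k\le d+I_{k+1}+O(1+\delta_kK_{k+1}).\tag{14}$$

At the top level, $Z_\theta\le(2\pi\theta/\mu)^{d/2}$ and smoothness give $K_{k_*}\lesssim\kappa d+f(\bar x)/\theta_{k_*}$. Since $\|U_{k_*}-x^*\|^2\le2\theta_{k_*}d/\mu$, the Gaussian maximum entropy bound gives $I_{k_*}\le d$. As $\delta_{k_*-1}\le1/\kappa$, (14) implies

$$K_{k_*-1}\lesssim d+f(\bar x)/\theta_{k_*}.$$

At the remaining levels, (13) and (14) give $K_k\le(1+O(2^{-k}))K_{k+1}+O(1)$. The product of these factors is bounded, and $k_*\lesssim d$. Averaging over $\bar x$ gives $\mathbb EK_k\lesssim d$ for every $k<k_*$. By (1), $\mathbb Ef(Y_0)\lesssim\varepsilon$.

*Bits.* Every pass has $J\lesssim\ln\kappa$. By (12), the middle terms of (2) sum to at most a constant times

$$\frac{sd\ln^2\kappa}{\varepsilon}\sum_k\frac{8^k}{\gamma_k^4M^k}\lesssim\frac C{c_1}.$$

The other terms sum to $\kappa^{O(1)}(1+d/W)$. For large $c_1$ and $c$, the passes therefore use at most $C/2$ bits per client in expectation. ∎

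### E. Proof of Lemma 4

Put $J=\ln R$, $G_\lambda=\Phi\Psi S_\lambda$ and

$$\Omega=\int_1^{2R^4}G_\lambda G_\lambda^\top\,d\lambda.$$

Let $o_k$ be the eigenvalues of $\Omega$. Suppose the conclusion fails. The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ for the nuclear norm then gives

$$\sum_k\sqrt{o_k}\le J^{3/2}.\tag{15}$$

By nilpotency, $S_z$ is an invertible matrix polynomial. Thus $u(z)=\ln\|v^\top S_z\|$ is continuous and subharmonic on $\mathbb C$, with $u(0)=0$.

*Step 1: a determinant estimate.* Let $N$ be any nilpotent complex matrix, with singular values $s_k$. We claim that

$$\|(I-N)^{-1}\|\le2e^{3g},\qquad g=\sum_{s_k>1/4}\ln(1+4s_k).\tag{16}$$

Split the singular value decomposition as $N=N_0+N_1$, where $N_1$ carries the singular values above $1/4$. For $|t|\le2$, the function

$$p(t)=\det\big(I-t(I-tN_0)^{-1}N_1\big)=\frac1{\det(I-tN_0)}$$

is zero-free, with $p(0)=1$ and $|p|\le e^g$. Harnack's inequality for $g-\ln|p|$ gives $|p(1)|\ge e^{-2g}$. The adjugate of $I-(I-N_0)^{-1}N_1$ has norm at most $e^g$, and $\|(I-N_0)^{-1}\|\le2$. This proves (16).

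*Step 2: leaving the real axis.* Let $\mathcal I=[\rho,2\rho]\subset[1,2R^4]$ and $w>0$. Suppose $z(\lambda)$ is measurable and $|z(\lambda)-\lambda|\le2w$ on $\mathcal I$. We claim that

$$\frac1\rho\int_{\mathcal I}\big[u(z(\lambda))-u(\lambda)\big]d\lambda\lesssim1+\ln(1+wJ^3)+\frac w\rho\sum_k\min\{1,wo_k\}.\tag{17}$$

Define

$$\Pi=I+w\int_{\mathcal I}G_\xi G_\xi^\top d\xi,\qquad N_\lambda=\Pi^{-1/2}G_\lambda\Pi^{1/2},\qquad a(\lambda)=w\|\Pi^{-1/2}G_\lambda\|_F^2.$$

Then

$$r:=\int_{\mathcal I}a=\operatorname{tr}(I-\Pi^{-1})\le\sum_k\min\{1,wo_k\}.$$

For $0<\eta\le8w$, let

$$P_\lambda=w\int_{\xi\in\mathcal I,\ |\xi-\lambda|\le\eta}\Pi^{-1/2}G_\xi G_\xi^\top\Pi^{-1/2}\,d\xi.$$

We have $0\preceq P_\lambda\preceq I$ and $\int_{\mathcal I}\operatorname{tr}P_\lambda\,d\lambda\le2\eta r$. The resolvent identity $G_\lambda-G_\xi=(\lambda-\xi)G_\lambda G_\xi$ gives

$$\operatorname{tr}N_\lambda(I-P_\lambda)N_\lambda^\top\le\frac{a(\lambda)}w+2\int_{\xi\in\mathcal I,\ |\xi-\lambda|>\eta}\frac{a(\lambda)+a(\xi)}{(\lambda-\xi)^2}\,d\xi.$$

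The integral of the right side over $\mathcal I$ is at most $r/w+8r/\eta$.

Let $E$ project onto the right singular vectors of $N_\lambda$ with singular value above $1/\eta$. Since $E\preceq\eta^2N_\lambda^\top N_\lambda$,

$$\operatorname{tr}E\le\operatorname{tr}P_\lambda+\eta^2\operatorname{tr}N_\lambda(I-P_\lambda)N_\lambda^\top.$$

Hence

$$\int_{\mathcal I}\#\{k:s_k(N_\lambda)>1/\eta\}\,d\lambda\le18\eta r.$$

Sum this over $\eta=8w2^{-j}$, $j\ge0$. It follows that the quantity $g$ in (16), for the nilpotent matrix $(z(\lambda)-\lambda)N_\lambda$, has integral $O(wr)$ over $\mathcal I$. Finally,

$$S_z=S_\lambda\,\Pi^{1/2}\big(I-(z-\lambda)N_\lambda\big)^{-1}\Pi^{-1/2},\qquad I\preceq\Pi\preceq(1+wJ^3)I.$$

These relations and (16) prove (17).

*Step 3: a contour.* On $\operatorname{Re}s\ge0$, define

$$\ell(s)=\int_R^{R^2}\frac{dt}{s+t},\qquad Z(s)=1-\frac{s^2\ell(s)^3}{\ell(1)^3}.$$

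We have $\operatorname{Re}\ell\ge0$, $\ell(1)\asymp J$ and $|\ell(s)|\le\min\{J,R^2/|s|\}$. Thus $Z$ is bounded and analytic, and $Z(1)=0$.

On the boundary, write $\ell=\ell(i\omega)$. Then $|\operatorname{Im}\ell|\le\min\{\pi/2,|\omega|/R\}$. Set

$$\rho=1+\frac{\omega^2|\ell|^3}{\ell(1)^3},\qquad w=\frac{6\omega^2|\ell|^2|\operatorname{Im}\ell|}{\ell(1)^3}.$$

For large $R$, these satisfy $1\le\rho\le R^4$, $|Z(i\omega)-\rho|\le w$ and $wJ^3\lesssim|\omega|^3$.

For $\alpha\in[1,2]$, the Poisson inequality gives

$$0=u(\alpha Z(1))\le\int_{\mathbb R}u(\alpha Z(i\omega))\,\frac{d\omega}{\pi(1+\omega^2)}.$$

Average over $\alpha$ and apply (17) with $\lambda=\alpha\rho$. By Jensen's inequality, the mean of $u$ on $[\rho,2\rho]$ is at most $\frac12\ln(2\epsilon_0)$. Therefore

$$\ln\frac1{2\epsilon_0}\lesssim1+\sum_k\int_0^\infty\frac w\rho\min\{1,wo_k\}\,\frac{d\omega}{\omega^2}.\tag{18}$$

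For $\omega\le R^2$, we have $|\ell|\asymp\ln(eR^2/\max\{\omega,R\})$. Hence $V(\omega)=\int_0^\omega|\ell(it)|\,dt$ satisfies $V\lesssim\omega|\ell|$. Also, $w/\rho\lesssim1/|\ell|$ and $w\lesssim\omega^2|\ell|^2/J^3$. This range therefore contributes at most a constant times

$$\int_0^\infty\min\{V^{-2},o_k/J^3\}\,dV=2\sqrt{o_k/J^3}.$$

For $\omega\ge R^2$, use $w/\rho\le6$, $w\lesssim R^4/J^3$ and $\min\{1,x\}\le\sqrt x$. The contribution is again $O(\sqrt{o_k/J^3})$.

By (15), the right side of (18) is $O(1)$. This is a contradiction for sufficiently small $\epsilon_0$. ∎

### F. Proof of Theorem 1(b)

For the term $\sigma^2/(\mu WT)$, take $F=\frac\mu2\|x\mp te_1\|^2$ with $\mu t^2=\min\{\Delta,\sigma^2/(\mu WT)\}$. Use $\mathcal N(0,\sigma^2)$ noise in the first coordinate. The two laws of all the data have divergence at most $2$, so the two-point method gives error $\Omega(\mu t^2)$.

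It remains to prove an error of $\Omega(\varepsilon)$ for

$$\varepsilon=c_0\min\Big\{\Delta,\frac{\sigma^2dJ^2}{\mu WTC}\Big\},\qquad J=\ln R,\qquad8AR^4=\kappa-1.$$

We choose absolute constants in this order: $A$ large, $c_0$ small, then $\kappa_0$ and $c$ large. In particular, $J\asymp\ln\kappa$.

*Step 1: the objective.* Let $\lambda_1,\dots,\lambda_P$ be the grid of spacing $J^{-3}$ in $[1,2R^4]$ that starts at $1$. Set

$$p_k=\Big\lceil\frac d{32J^3}\Big(\frac1{\lambda_k^2}+\frac1{J\lambda_k}\Big)\Big\rceil,\qquad\nu_k=\frac{p_k}d.$$

Then $\sum_kp_k\le d/2$, $P\lesssim\kappa J^3$ and $\nu_k\gtrsim1/(\kappa J^4)$.

Let $B_k\in\mathbb R^{p_k\times d}$ have independent $\mathcal N(0,1/d)$ entries, and stack these matrices into $B$. Define

$$H=\mu A\sum_k\lambda_kB_k^\top B_k,\qquad F(x)=\frac\mu2\|x\|^2-\sqrt{\mu\varepsilon}\,\langle e_1,x\rangle+\psi(x^\top Hx),$$

where $\psi(e)=e/2$ for $e\le\varepsilon$ and $\psi(e)=\sqrt{\varepsilon e}-\varepsilon/2$ otherwise. The last term is a Huber function of $H^{1/2}x$, so it is convex and $\|H\|$-smooth. Its gradient is $H\tilde x$, where

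$$\tilde x=x\min\Big\{1,\sqrt{\varepsilon/(x^\top Hx)}\Big\},\qquad\tilde x^\top H\tilde x\le\varepsilon.$$

The oracle adds $(\sigma/\sqrt d)\zeta_t^{(i)}$, where the $\zeta_t^{(i)}$ are independent standard Gaussian vectors.

Call $B$ *good* if $\|B\|\le2$ and the projection of $e_1$ onto $\ker B$ has squared norm at least $1/3$. This has probability at least $0.99$. For good $B$, Assumptions 1–3 hold and $-\varepsilon/2\le\min F\le-\varepsilon/6$. In particular, $f(0)\le\Delta$.

Suppose $B$ is good and $f(\hat x)\le\varepsilon/12$. Then $F(\hat x)\le-\varepsilon/12$. This forces $\|\hat x\|^2\ge\varepsilon/(144\mu)$ and $\psi(\hat x^\top H\hat x)\le\varepsilon/2$. Hence

$$\hat x\ne0,\qquad\hat x^\top H\hat x\le144\mu\|\hat x\|^2.\tag{19}$$

Stop all communication after $20WC$ bits. For good $B$, this changes the run with probability at most $0.05$. Fix all randomness of the truncated protocol. We show that (19) fails with probability at least $0.85$.

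*Step 2: what the bits reveal.* Let

$$M_s=\mathbb E\Big[\sum_i\zeta_s^{(i)}\,\Big|\,B,\text{all bits}\Big].$$

Given $B$, a prefix of the transcript restricts the clients' noise arrays to a product set. Each new bit changes only its sender's conditional mean. By orthogonality of martingale increments, the final conditional means of different clients are orthogonal in expectation.

The mean of a standard Gaussian conditioned on an event of probability $p$ has squared norm at most $2\ln(1/p)$. Summing over clients gives twice the entropy of the transcript given $B$, so

$$\sum_s\mathbb E\|M_s\|^2\le40WC.\tag{20}$$

Let $m=T+1$. Apply Gram–Schmidt to the queries $x_1,\dots,x_T$ and $x_m=\hat x$ to obtain $q_1,\dots,q_m$, using a fixed rule when a vector is dependent. For $s<t$, put

$$\phi_{ts}=\frac1{\sigma\sqrt d}\,\mathbb E\big[\langle q_t,M_s\rangle\mid B,\text{bits before iteration }t\big].$$

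The vector $q_t$ is determined by those bits. Jensen's inequality, Bessel's inequality and (20) give

$$\sum_t\mathbb E\|\phi_t\|^2\le\beta:=\frac{40WC}{\sigma^2d}.\tag{21}$$

*Step 3: reduction to a linear loop.* Write $\tilde x_t=\sum_{s\le t}\Psi_{ts}q_s$ for $t\le T$, and let the last row of $\Psi$ be zero. Apply Gram–Schmidt within each block to write

$$B_kq_t=\sum_{l\le t}(X_k)_{tl}\,u_{k,l}.$$

Both $\Psi$ and $X_k$ are lower triangular $m\times m$ matrices.

Fix $t$, a value of the transcript before iteration $t$, and $B(I-q_tq_t^\top)$. The earlier gradients depend on the remaining Gaussian column $Bq_t$ only through

$$y=\big((X_k)_{tl}\big)_{k,\ l<t}.$$

Indeed, their components orthogonal to $q_t$ are fixed, and for $s<t$,

$$\langle q_t,H\tilde x_s\rangle=(D^\top y)_s,\qquad D_{(k,l),s}=\mu A\lambda_k(\Psi X_k)_{sl}.$$

The matrix $D$ is fixed by the conditioning.

The conditional density of $y$ is proportional to $e^{-d\|y\|^2/2}p(y)$, where $p$ is the likelihood of the transcript. Differentiating the Gaussian oracle densities gives $\nabla\ln p=d\,D\phi_t$. The rest of $Bq_t$ keeps its Gaussian law. In particular, $d(X_k)_{tt}^2$ is chi-squared with $p_k-t+1$ degrees of freedom.

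Put $\delta=2Pm^2/(d\beta)$ and $\Gamma=(DD^\top+\delta I)^{-1}$. Integration by parts gives

$$\mathbb E\,y^\top\Gamma y=\frac{\mathbb E\operatorname{tr}\Gamma}d+\mathbb E\,y^\top\Gamma D\phi_t\le\frac{Pm}{d\delta}+\frac12\mathbb E\,y^\top\Gamma y+\frac12\mathbb E\|\phi_t\|^2.$$

Decompose $y=D\hat\phi_t+r_t$, where $\hat\phi_t=D^\top\Gamma y$ and $r_t=\delta\Gamma y$. Then $y^\top\Gamma y=\|\hat\phi_t\|^2+\|r_t\|^2/\delta$.

Let $\Phi$ be the strictly lower triangular matrix with rows $\mu A\hat\phi_t$. Let $E_k$ collect the entries of the $r_t$ that belong to block $k$. We obtain

$$(I-\lambda_k\Phi\Psi)X_k=\operatorname{diag}(X_k)+E_k.$$

Summing over $t$ and using (21),

$$\mathbb E\|\Phi\|_F^2\le2\mu^2A^2\beta,\qquad\sum_k\mathbb E\|E_k\|_F^2\le\frac{4Pm^2}d.$$

Because $d\ge c\kappa^3T^2$, the last bound is an arbitrarily small multiple of $\min_k\nu_k$. Also, every $p_k$ exceeds a large multiple of $m+\ln P$.

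Put $S_\lambda=(I-\lambda\Phi\Psi)^{-1}$. By Markov's inequality and chi-squared concentration, with probability at least $0.85$,

$$\|\Phi\|_F^2\le40\mu^2A^2\beta,\qquad X_k=\sqrt{\nu_k}\,S_{\lambda_k}(I+E_k'),\quad\|E_k'\|\le\tfrac12\quad\text{for all }k.\tag{22}$$

*Step 4: contradiction.* Suppose that (19) and (22) both hold. Let $v$ be the coordinate vector of $\hat x/\|\hat x\|$ in the basis $(q_t)$. From (19) and $\tilde x_t^\top H\tilde x_t\le\varepsilon$, we get

$$\sum_k\nu_k\lambda_k\|v^\top S_{\lambda_k}\|^2\le\frac{576}A$$

and

$$\|\Phi\|_F^2\sum_k\nu_k\lambda_k\|\Psi S_{\lambda_k}\|_F^2\le160\mu A\beta T\varepsilon\lesssim Ac_0J^2.$$

The weights satisfy

$$\nu_k\lambda_k\ge\frac1{32J^3}\Big(\frac1{\lambda_k}+\frac1J\Big).$$

In particular, $\|\Phi\Psi S_{\lambda_k}\|^2\lesssim Ac_0J^6$. For small $c_0$, the Neumann series therefore gives $\|S_{\lambda_k}^{-1}S_\lambda\|\le2$ whenever $|\lambda-\lambda_k|\le J^{-3}$. We may thus pass from the grid to integrals:

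$$\int_1^{2R^4}\|v^\top S_\lambda\|^2\frac{d\lambda}\lambda\lesssim\frac1A,\qquad\|\Phi\|_F^2\int_1^{2R^4}\|\Psi S_\lambda\|_F^2\,d\lambda\lesssim Ac_0J^3.$$

The hidden constants here do not depend on $A$ or $c_0$. Since $\Phi\Psi$ is strictly lower triangular, this contradicts Lemma 4 when $A$ is large and $c_0$ is small.

Consequently, with probability at least $1/2$, the matrix $B$ is good, the run is not truncated, and $f(\hat x)>\varepsilon/12$. Some good $B$ therefore has expected error at least $\varepsilon/24$. ∎
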